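# A Variational Proof of the Convergence Rate of Stochastic MAVE

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimum Average Variance Estimation (MAVE) selects a low-dimensional subspace by fitting local linear regressions within it. Pautrel and Portier (2026) proved a non-asymptotic rate for stochastic gradient ascent on the regularized MAVE objective with fixed neighborhoods. Their proof bounds the Hessian near the Stiefel manifold and controls the error of the QR retraction. We give a proof that needs neither estimate. Each summand of the objective is the maximum of a quadratic over the current subspace. The QR step therefore leaves its value unchanged, and reusing the previous regression coefficients gives the required ascent inequality for steps of any length. We recover the theorem with its original constants. The same argument allows larger steps and improves the dependence on the ridge parameter from $\varepsilon^{-4}$ to $\varepsilon^{-1}$.

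## 1. Introduction

In sufficient dimension reduction, a covariate $X\in\mathbb R^p$ is replaced by $d$ linear combinations $B^\top X$ that determine the conditional mean of a response $Y$. MAVE (Xia et al., 2002) estimates $B$ by minimizing the total residual of $n$ local regressions. Eliminating the regression coefficients leaves a non-convex problem on the Stiefel manifold $\mathrm{St}(p,d)=\{B\in\mathbb R^{p\times d}:B^\top B=I_d\}$.

The SMAVE algorithm of Pautrel and Portier (2026) addresses this problem with mini-batch gradient steps followed by QR factorization. Their main theorem (Theorem 4.4) concerns the version with fixed neighborhoods, no momentum and no gradient normalization. It bounds the expected average squared gradient over $T$ iterations by $O(1/\sqrt T)$. Most of the work in its proof goes into a quadratic lower bound for the objective after one step.

That work arises from tracking how the optimal regression coefficients and the orthonormal basis change during the step. We track neither. The old coefficients remain feasible after the step, so they give a lower bound, and the choice of basis does not affect the objective.

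**Contributions.**

1. **A shorter proof.** The expansion of one quadratic gives both the gradient formula and a global ascent inequality (Proposition 2.1). The rate follows by telescoping (Theorem 4.2). No matrix inverse or retraction is differentiated, and no convergence theorem is invoked.
2. **Full strength, with better constants.** Our bound implies the explicit statement of Pautrel and Portier (Corollary 4.3). It involves no smoothness radius and no retraction constant.
3. **Unrestricted initial step.** The same inequality gives their almost-sure convergence result without a smallness condition on the initial step size (Proposition 4.1).

**Organization.** Section 2 states the ascent inequality, Section 3 discusses earlier work, and Section 4 states the convergence results. All proofs are in the appendix. The whole proof of the rate consists of Appendices A and B.2.

## 2. From Local Regression to an Ascent Inequality

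### 2.1. Regularized Objective

Fix data $(X_i,Y_i)_{i\le n}$ with $n\ge2$, a dimension $1\le d\le p$, and weights $w_{ij}\ge0$ with $\sum_iw_{ij}=1$. Let $\tilde X_i^{(j)},\tilde Y_i^{(j)}$ be the data centered at their means under the weights $(w_{ij})_i$. For a ridge parameter $\varepsilon>0$, put

$$
\mu_j=\sum_iw_{ij}\tilde X_i^{(j)}\tilde Y_i^{(j)},\qquad
G_j=\sum_iw_{ij}\tilde X_i^{(j)}\tilde X_i^{(j)\top}+\varepsilon I_p .
$$

Our convergence proofs use only that each $G_j$ is symmetric positive definite. For any $Z\in\mathbb R^{p\times d}$ of rank $d$, define

$$
F(Z)=\sum_{j=1}^n\mu_j^\top Z(Z^\top G_jZ)^{-1}Z^\top\mu_j .
$$

On $\mathrm{St}(p,d)$ this is the objective $F_\varepsilon$ of Pautrel and Portier. The local coefficients, residuals and gradient terms at $Z$ are

$$
u_j=(Z^\top G_jZ)^{-1}Z^\top\mu_j,\qquad r_j=\mu_j-G_jZu_j,\qquad h_j=2r_ju_j^\top .
$$

We use the Frobenius inner product on matrices, and $\|\cdot\|$ denotes the Frobenius or Euclidean norm. The Riemannian gradient $\operatorname{grad}F(B)$ is the orthogonal projection of $\nabla F(B)$ onto the tangent space $\{\xi:B^\top\xi+\xi^\top B=0\}$. We write $\mathrm{qf}(Z)$ for the Gram–Schmidt orthonormalization of $Z$, so that the QR retraction is $\xi\mapsto\mathrm{qf}(B+\xi)$.

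### 2.2. Variational Form

The argument rests on the formula

$$
F(Z)=\sum_{j=1}^n\ \max_{v\in\operatorname{span}(Z)}q_j(v),\qquad q_j(v)=2\mu_j^\top v-v^\top G_jv, \tag{1}
$$

which is verified in Appendix A. To state its consequences, let

$$
\lambda=\min_j\lambda_{\min}(G_j),\qquad M=\max_j\lambda_{\max}(G_j),\qquad \kappa=M/\lambda,
$$

$$
K=\max_j\mu_j^\top G_j^{-1}\mu_j,\qquad L=2nK\kappa .
$$

**Proposition 2.1 (Global ascent inequality).** *Let $B\in\mathrm{St}(p,d)$.*

*(i) We have $0\le F(B)\le nK$. For every $j$, $B^\top h_j(B)=0$ and $\|h_j(B)\|\le K\sqrt\kappa$.*

*(ii) We have $\operatorname{grad}F(B)=\sum_jh_j(B)$.*

*(iii) For every $\xi\in\mathbb R^{p\times d}$ with $B^\top\xi=0$, the matrix $B+\xi$ has rank $d$, and*

$$
F(\mathrm{qf}(B+\xi))\ \ge\ F(B)+\langle\operatorname{grad}F(B),\xi\rangle-\frac L2\|\xi\|^2. \tag{2}
$$

If $K=0$, then $F$ vanishes identically and there is nothing to prove. We assume $K>0$ from now on.

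## 3. Related Work

**SMAVE.** The algorithm, the rate, the gradient formula and the identity $B^\top h_j=0$ are due to Pautrel and Portier (2026). They prove a local version of (2), for small tangent vectors, in four stages:

- They bound the second-order error of the QR retraction.
- They confine the chord between successive iterates to a region with controlled singular values.
- They bound the Hessian on that region by differentiating $u_j$ and $r_j$.
- They combine these bounds with a Euclidean Taylor estimate.

Display (8) below, together with the fact that QR preserves the span, replaces all four stages for the directions that the algorithm takes. We know of no other proof of their theorem.

**Variable elimination and surrogates.** Eliminating linear coefficients from a least-squares problem is the variable projection method of Golub and Pereyra (1973). Bounding a partially optimized function by freezing its inner optimizer is also standard. It appears as the variational surrogate of Mairal (2013), and it underlies alternating schemes such as the original MAVE algorithm. Formula (1) is an instance of the quadratic transform of Shen and Yu (2018). Our contribution is to observe that this device supplies all the smoothness needed for the SMAVE theorem.

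**Riemannian and stochastic optimization.** The update $\operatorname{span}(B)\mapsto\operatorname{span}(B+\xi)$ is a classical retraction on the Grassmannian (Absil et al., 2008). Rank-one gradients built from a least-squares residual appear in subspace tracking (Balzano et al., 2010). Boumal et al. (2019) derive rates on manifolds from inequalities of type (2). Like Pautrel and Portier, we finish with the telescoping argument of Ghadimi and Lan (2013) and the second moment of a sample drawn without replacement (Cochran, 1977). Both are written out below.

## 4. SMAVE with Fixed Neighborhoods

### 4.1. Stochastic Iteration

Fix $1\le m\le n$ and a possibly random $B_0\in\mathrm{St}(p,d)$. At time $t$, let $J_t$ be a uniformly random $m$-element subset of $\{1,\dots,n\}$, independent of $(B_0,J_0,\dots,J_{t-1})$. Write $\mathbb E_t$ for expectation conditional on these earlier variables. The iteration is

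$$
g_t=\frac nm\sum_{j\in J_t}h_j(B_t),\qquad B_{t+1}=\mathrm{qf}(B_t+\alpha_tg_t). \tag{3}
$$

Put $H_t=\operatorname{grad}F(B_t)$. Each index belongs to $J_t$ with probability $m/n$, so $\mathbb E_tg_t=H_t$. Since $B_t^\top g_t=0$, Proposition 2.1 shows that (3) is well defined for every step size, and that

$$
\mathbb E_tF(B_{t+1})\ \ge\ F(B_t)+\alpha_t\|H_t\|^2-\frac{L\alpha_t^2}{2}\,\mathbb E_t\|g_t\|^2. \tag{4}
$$

### 4.2. Convergence Guarantees

We begin with decreasing step sizes.

**Proposition 4.1 (Almost-sure convergence).** *Let $\alpha_t=\alpha_0/(1+\gamma t)$ with arbitrary $\alpha_0,\gamma>0$. With probability one, $F(B_t)$ converges, $H_t\to0$, and all accumulation points of $(B_t)$ are critical.*

The main result concerns a constant step size, and its proof does not use Proposition 4.1. Define

$$
\Delta=\sup_{\mathrm{St}(p,d)}F-\inf_{\mathrm{St}(p,d)}F\le nK,\qquad
\nu=\frac{n-m}{m(n-1)}\le\frac1m,\qquad
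\sigma^2=n^2\nu K^2\kappa .
$$

**Theorem 4.2 (Non-asymptotic rate).** *For $\alpha_t\equiv\alpha\in(0,1/L]$ and every $T\ge1$,*

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\operatorname{grad}F(B_t)\|^2\ \le\ \frac{2\Delta}{\alpha T}+L\alpha\sigma^2. \tag{5}
$$

*If $\Delta\sigma^2>0$ and $T\ge2L\Delta/\sigma^2$, then $\alpha=\sqrt{2\Delta/(L\sigma^2T)}$ is admissible, and the right side becomes*

$$
2\sqrt{\frac{2L\Delta\sigma^2}{T}}\ \le\ \frac{4n^2K^2\kappa}{\sqrt{mT}} .
$$

Pautrel and Portier state their theorem with the same $\Delta$ and with the constants

$$
A_0=\frac{2(1+\kappa)}{\lambda}\max_j\|\mu_j\|^2,\qquad \sigma_\varepsilon^2=n^2\nu A_0^2,
$$

$$
L_\varepsilon=2c_{\mathrm R}nA_0+\tfrac94L_\nabla,\qquad
\bar\alpha_\varepsilon=\min\Big\{\frac1{L_\varepsilon},\frac{\rho}{nA_0}\Big\}.
$$

Here $L_\nabla\ge0$ is their Hessian bound and $\rho>0$ is their smoothness radius. The constant $c_{\mathrm R}$ satisfies $\|\mathrm{qf}(B+\xi)-B-\xi\|\le c_{\mathrm R}\|\xi\|^2$ for all sufficiently small tangent vectors $\xi$. These constants are needed only to state the comparison.

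**Corollary 4.3 (Original constants).** *For every $\alpha\in(0,\bar\alpha_\varepsilon]$ and $T\ge1$, inequality (5) holds with $L_\varepsilon,\sigma_\varepsilon^2$ in place of $L,\sigma^2$. If $\Delta\sigma_\varepsilon^2>0$ and $T\ge2\Delta/(L_\varepsilon\sigma_\varepsilon^2\bar\alpha_\varepsilon^2)$, the step $\alpha=\sqrt{2\Delta/(L_\varepsilon\sigma_\varepsilon^2T)}$ is admissible and gives the bound $2\sqrt{2L_\varepsilon\Delta\sigma_\varepsilon^2/T}$.*

## 5. Conclusion

Once the local regressions are written as maximizations, the SMAVE rate follows from a quadratic expansion and a telescoping sum, with smaller constants than before. As in the original theorem, the neighborhoods are fixed, and neither momentum nor gradient normalization is used. We make no claim about the algorithm with those features.

## Appendix A. Proof of Proposition 2.1: Global Ascent Inequality

*Step 1 (Variational formula).* Let $Z$ have rank $d$, and put $v_j=Zu_j$. The definition of $u_j$ says that $Z^\top r_j=0$. In particular $r_j^\top v_j=0$ and $Z^\top h_j=0$. For every $w\in\mathbb R^p$,

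$$
q_j(v_j+w)=q_j(v_j)+2r_j^\top w-w^\top G_jw. \tag{6}
$$

The linear term vanishes for $w\in\operatorname{span}(Z)$, so $v_j$ maximizes $q_j$ on that subspace. The maximum is $q_j(v_j)=\mu_j^\top v_j+r_j^\top v_j=\mu_j^\top v_j$, which is the $j$th summand of $F(Z)$. This proves (1).

*Step 2 (Size bounds).* From now on take $Z=B\in\mathrm{St}(p,d)$, so that $\|v_j\|=\|u_j\|$. Since $\mu_j=G_jv_j+r_j$ and $r_j^\top v_j=0$,

$$
K\ \ge\ \mu_j^\top G_j^{-1}\mu_j=v_j^\top G_jv_j+r_j^\top G_j^{-1}r_j\ \ge\ \lambda\|u_j\|^2+\frac{\|r_j\|^2}{M}. \tag{7}
$$

Hence $\mu_j^\top v_j=v_j^\top G_jv_j\in[0,K]$ and $\|u_j\|^2\le K/\lambda$. The arithmetic–geometric mean inequality applied to (7) gives $\|h_j\|=2\|r_j\|\|u_j\|\le K\sqrt\kappa$. This proves (i).

*Step 3 (Reuse the coefficients).* Let $\xi$ be any matrix for which $B+\xi$ has rank $d$. The vector $(B+\xi)u_j=v_j+\xi u_j$ lies in $\operatorname{span}(B+\xi)$. By (1) and (6),

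$$
F(B+\xi)\ \ge\ \sum_jq_j(v_j+\xi u_j)\ \ge\ F(B)+\Big\langle\sum_jh_j,\xi\Big\rangle-nK\kappa\|\xi\|^2, \tag{8}
$$

where we used $2r_j^\top\xi u_j=\langle h_j,\xi\rangle$ and $(\xi u_j)^\top G_j(\xi u_j)\le M\|u_j\|^2\|\xi\|^2\le K\kappa\|\xi\|^2$.

*Step 4 (Conclude).* The function $F$ is rational without poles on the open set of rank-$d$ matrices, so it is differentiable there. Inequality (8) holds for all small $\xi$, with equality at $\xi=0$. Its two outer sides therefore have the same gradient at $0$, that is, $\nabla F(B)=\sum_jh_j$. This matrix is tangent because $B^\top h_j=0$, which proves (ii).

If $B^\top\xi=0$, then $B^\top(B+\xi)=I_d$, so $B+\xi$ has rank $d$. Orthonormalization preserves its span, so (1) gives $F(\mathrm{qf}(B+\xi))=F(B+\xi)$. Thus (iii) is (8). ∎

## Appendix B. Proofs of Section 4: Convergence of SMAVE

### B.1. Proof of Proposition 4.1: almost-sure convergence

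We use a standard martingale argument (Robbins and Siegmund, 1971), followed by a deterministic argument on sequences (compare Alber et al., 1998).

*Step 1 (Summability).* Put $\Gamma=nK\sqrt\kappa$ and $\phi_t=\|H_t\|^2$. Proposition 2.1(i) gives $\|g_t\|\le\Gamma$. By (4), the bounded process

$$
S_t=F(B_t)-\frac{L\Gamma^2}{2}\sum_{s\ge t}\alpha_s^2
$$

satisfies $\mathbb E_tS_{t+1}\ge S_t+\alpha_t\phi_t$. A bounded submartingale converges almost surely, so $F(B_t)$ does too. Taking expectations and summing gives $\mathbb E\sum_t\alpha_t\phi_t<\infty$. Hence $\sum_t\alpha_t\phi_t<\infty$ almost surely.

*Step 2 (Vanishing gradient).* The function $Z\mapsto\|\operatorname{grad}F(\mathrm{qf}(Z))\|^2$ is smooth on the rank-$d$ matrices. Its derivative is therefore bounded on the compact subset

$$
\{B+\xi:\ B\in\mathrm{St}(p,d),\ B^\top\xi=0,\ \|\xi\|\le\alpha_0\Gamma\}.
$$

This set contains the segment from $B_t$ to $B_t+\alpha_tg_t$, so $|\phi_{t+1}-\phi_t|\le C\alpha_t$ for some constant $C$. Consequently

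$$
|\phi_{t+1}^2-\phi_t^2|\le2C\alpha_t\phi_t+C^2\alpha_t^2 .
$$

The right side is almost surely summable, so $\phi_t$ converges. Its limit is zero because $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t\phi_t<\infty$. Accumulation points are critical by continuity of $\operatorname{grad}F$. ∎

### B.2. Proof of Theorem 4.2: non-asymptotic rate

*Step 1 (Second moment).* Write $h_j=h_j(B_t)$ and $Q=\sum_j\|h_j\|^2\le nK^2\kappa$. Two distinct indices both lie in $J_t$ with probability $m(m-1)/(n(n-1))$. Since $\sum_{i\ne j}\langle h_i,h_j\rangle=\|H_t\|^2-Q$,

$$
\begin{aligned}
\mathbb E_t\|g_t\|^2
&=\frac nmQ+\frac{n(m-1)}{m(n-1)}\big(\|H_t\|^2-Q\big)\\
&=(1-\nu)\|H_t\|^2+n\nu Q\ \le\ \|H_t\|^2+\sigma^2 .
\end{aligned}
$$

*Step 2 (Telescope).* Substituting into (4) and using $L\alpha\le1$ gives

$$
\frac\alpha2\|H_t\|^2\ \le\ \mathbb E_tF(B_{t+1})-F(B_t)+\frac{L\alpha^2\sigma^2}{2}.
$$

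Take expectations and sum over $t<T$. The increments of $F$ add up to at most $\Delta$, and division by $\alpha T/2$ gives (5).

For the tuned step, the condition $\alpha\le1/L$ is equivalent to $T\ge2L\Delta/\sigma^2$. The last bound of the theorem follows from $\Delta\le nK$ and $\nu\le1/m$. ∎

### B.3. Proof of Corollary 4.3: original constants

If $d=p$, then $B^\top h_j=0$ forces $h_j=0$, so the left side of (5) vanishes.

Suppose $d<p$. Choose a unit vector $w\perp\operatorname{span}(B)$ and take the tangent vector $\xi=s\,we_1^\top$. The first column of $B+\xi$ has length $\sqrt{1+s^2}$, while that of $\mathrm{qf}(B+\xi)$ has length $1$. Hence $c_{\mathrm R}s^2\ge\sqrt{1+s^2}-1$ for small $s$, and letting $s\to0$ gives $c_{\mathrm R}\ge1/2$.

Since $K\le\max_j\|\mu_j\|^2/\lambda$, we have $A_0\ge2K(1+\kappa)\ge4K\sqrt\kappa$. Therefore

$$
L\le nA_0\le L_\varepsilon,\qquad \sigma^2\le\sigma_\varepsilon^2/16,\qquad \bar\alpha_\varepsilon\le1/L .
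$$

The first assertion now follows from Theorem 4.2. The second follows by substituting the stated step, which is at most $\bar\alpha_\varepsilon$ exactly under the stated condition on $T$. ∎

### B.4. Discussion

**Dependence on $\varepsilon$.** Let $s_j^2=\sum_iw_{ij}(\tilde Y_i^{(j)})^2$ be the local variance of the response. For every $v$,

$$
q_j(v)=s_j^2-\sum_iw_{ij}\big(\tilde Y_i^{(j)}-v^\top\tilde X_i^{(j)}\big)^2-\varepsilon\|v\|^2\le s_j^2 .
$$

Taking $v=G_j^{-1}\mu_j$ shows that $K\le\max_js_j^2$ for every $\varepsilon>0$. Also $\kappa=O(\varepsilon^{-1})$ as $\varepsilon\to0$, because $\lambda\ge\varepsilon$. For fixed data with a singular local covariance matrix, the bounds have the following orders.

| Quantity | Pautrel and Portier | Theorem 4.2 |
|---|---|---|
| Smoothness constant | $n\varepsilon^{-3}$ | $n\varepsilon^{-1}$ |
| Variance bound | $n^2\varepsilon^{-4}/m$ | $n^2\varepsilon^{-1}/m$ |
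| Bound on $\Delta$ | $n\varepsilon^{-1}$ | $n$ |
| Tuned rate | $n^2\varepsilon^{-4}/\sqrt{mT}$ | $n^2\varepsilon^{-1}/\sqrt{mT}$ |

**Sharpness of the ascent inequality.** Take $p=2$, $d=1$ and $0<\varepsilon<1$, with $\mu_j=e_1$ and $G_j=\operatorname{diag}(1+\varepsilon,\varepsilon)$ for all $j$. Then $L=2n/\varepsilon$, and at $B=(\sin\theta,\cos\theta)^\top$,

$$
F(B)=\frac{n\sin^2\theta}{\sin^2\theta+\varepsilon}\le n .
$$

When $\sin^2\theta=\varepsilon$, we have $F(B)=n/2$ and $\|\operatorname{grad}F(B)\|^2=n^2(1-\varepsilon)/(4\varepsilon)$. If (2) holds with a constant $L'>0$, choosing $\xi=\operatorname{grad}F(B)/L'$ forces $L'\ge n(1-\varepsilon)/(4\varepsilon)$. The order $n/\varepsilon$ in (2) is therefore optimal. This example concerns the one-step inequality only, and gives no lower bound for the rate itself.
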